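# Generation-Bounded Reachability for Annotated Stack Trees with Closure Passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Annotated stack trees model higher-order programs that fork and join. Their reachability problem is known to be decidable when the shared state changes a bounded number of times. We drop that bound. We also let a thread spawn copies of itself and, when it has no pending join, receive the closures of other threads. Closures may be built, copied, combined and sent without limit. We bound only their *generation*, which is roughly the length of a chain in which each closure is left behind by running the previous one. A tree with a pending join advances one generation whenever it runs.

For every order and every generation bound $k$, the configurations that can produce a process in a given regular set form an effectively regular set. For fixed order and fixed $k\ge1$ the problem is $\mathbf F_{k+2}$-complete. It is Ackermann-complete when $k$ is part of the input.

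This decidability cannot be explained by a well-quasi-order on processes: we give an order-6 system that admits no compatible one. Moreover, adding an operation that cancels all pending tasks of one kind makes the problem undecidable at order 6, already for $k=2$.

## 1 Introduction

Event-driven programs treat closures as data. For instance, the Node.js statement

```javascript
bus.on('row', r => db.put(r, ok => bus.emit('saved', r, ok)));
```

stores a closure in a shared object. Another part of the program may later run it any number of times, and each run hands a further closure to the database. Nothing limits the number of registered handlers, pending callbacks or updates to shared memory.

Hague and Penelle [13] proposed *ground annotated stack tree rewrite systems* (GASTRS) for programs of this kind. A thread carries an annotated stack, which represents higher-order recursion exactly [12], and a fork copies that stack. They proved that backwards reachability preserves regularity, also when a global state may change a fixed number of times. In their model a closure can only pass from a parent to its children, and unrelated threads exchange a bounded amount of information over the whole run.

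Some restriction is needed, since two stacks and a shared state simulate a Turing machine. We show that it is enough to restrict how stacks are *unwound*. In the example, the outer handler has generation 0. The callback created by running it has generation 1. These numbers do not grow with the number of handlers or events.

**Contributions.** We add to GASTRS a rule that spawns an independent process with a copy of the current stack. We also add a rule by which one single-leaf process receives the stack of another as an annotation. The number of processes, messages, context switches and global state changes is unbounded.

Our main result, Theorem 4.1, is that backwards reachability over runs of generation at most $k$ is effectively regular at every order. The targets ask for a given global state and some process in a regular set. The proof gives a bound on the number of global state changes needed to reach the target, independent of the starting configuration. Context-bounded analysis is therefore complete for these runs.

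We also determine the complexity for each $k\geq 1$. For fixed order it is $\mathbf F_{k+2}$, so each further generation costs exactly one level of the fast-growing hierarchy. The lower bound needs only first-order threads and spawning.

Finally, we show that the result lies outside the usual theory of well-structured systems [9]. Coverability for Petri nets remains decidable when places can be reset [8]. Here, resets make the problem undecidable at order 6 with $k=2$ (Theorem 5.1). The reason is that, in the presence of annotations, a longer closure can be strictly less useful than a shorter one.

**Related Work.** Stack trees are due to Penelle [19], and context-bounding to Qadeer and Rehof [20]. Atig *et al.* [2] allow unboundedly many first-order threads, each with a bounded number of context switches. Majumdar *et al.* [17] treat higher-order tasks that run atomically. In both models a new thread is taken from a finite set and captures no closure. Scope-bounding [14] has been extended to a fixed number of collapsible stacks [10] and to ground tree rewriting [11]. Section 3.2 compares these restrictions with ours. Process calculi that pass processes are Turing-complete [15], and termination becomes decidable when received processes can be forwarded only in a limited way [7].

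The closest work is that of Kochems and Ong [22]. Their Petri net tokens collect simple tokens one at a time and release them in a single step. They prove coverability Tower-complete, using Rackoff's method [21] and a ruler construction. This corresponds to a first-order form of our case $k=1$, and both of our bounds build on their approach. Nested counter systems [6, 3] edit nested multisets in place and have much higher complexity.

We use several other known ideas. These are finite models of higher-order recursion [1], complementary counters [16], and the use of a budget to detect losses [18]. The gadget in Section 5 resembles the flow problems of population control [5].

## 2 Preliminaries

#### Annotated stacks

Fix a finite alphabet $\Sigma$ and an order $n\ge1$. We write annotated stacks [4] as terms. For $1\le r\le n$, an *order-$r$ stack* is either the empty stack $\varepsilon_r$ or a *cell*
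$$\langle a,u,s_1,\dots,s_r\rangle ,$$
where $a\in\Sigma$, the *annotation* $u$ is a stack of any order, and $s_i$ has order $i$. In the notation of [13] this cell is $a^u:_1s_1:_2\cdots:_r s_r$.

The stack of a running thread always has a top character. We write it $(a,u,s_1,\dots,s_n)$, or $(a,u,\bar s)$, and do not count it as a cell.

#### Operations on order-$n$ annotated stacks

The operations act on $(a,u,\bar s)$ as follows.

1. $\mathrm{rew}_{a\to b}$ replaces $a$ by $b$.
2. $\mathrm{push}_1^r$ gives $(a,s_r,\langle a,u,s_1\rangle,s_2,\dots,s_n)$.
3. $\mathrm{push}_r$, for $r\geq2$, replaces $s_r$ by $\langle a,u,s_1,\dots,s_r\rangle$.
4. $\mathrm{pop}_r$ requires $s_r$ to be a cell $\langle b,v,t_1,\dots,t_r\rangle$, and gives $(b,v,t_1,\dots,t_r,s_{r+1},\dots,s_n)$.
5. $\mathrm{collapse}_r$ does the same with $u$ in place of $s_r$.

We say that the last two operations *open* the cell in question.

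#### Trees

Given a finite set $P$ of control states, a *stack tree* is either a leaf $(p,a,u,\bar s)$ with $p\in P$, or an internal node $(a,u,\bar s;t_1,\dots,t_m)$ whose children $t_i$ are stack trees. The arity $m$ has a bound that is part of the system.

#### Fast-growing complexity

Let $F_0(x)=x+1$, $F_{m+1}(x)=F_m^{x+1}(x)$ and $F_\omega(x)=F_{x+1}(x)$. We use Schmitz's classes $\mathbf F_\alpha$ and their reductions [23]. Thus $\mathbf F_3$ is Tower and $\mathbf F_\omega$ is Ackermann. We need three facts from Sections 2.2, 2.3.2 and 4.1.1 of [23].

- Every elementary function is bounded by a fixed iterate of $F_2$.
- For $\alpha\ge3$, it is $\mathbf F_\alpha$-hard to decide whether a Minsky machine $\mathcal M$ halts, given that its counters stay below $F_\alpha(|\mathcal M|)$.
- If $A_1(x)=2x$ and $A_{m+1}(x)=A_m^x(1)$, then $F_m(x)\le A_m(6x+5)$.

## 3 Closure-Passing Stack Trees

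### 3.1 Closure-Passing Systems

**Definition 3.1 (Closure-Passing System).** An order-$n$ *closure-passing system* consists of $\Sigma$, $P$, a finite set $G$ of global states, and a finite set of rules $(g,\theta,g')$. A configuration is a global state together with a finite multiset of stack trees, called *processes*. A rule changes the global state from $g$ to $g'$ and applies $\theta$, which is one of the following.

- *Stack operation* $p\xrightarrow{\sigma}p'$. A leaf in state $p$ applies $\sigma$ and moves to $p'$.
- *Fork* $p\xrightarrow{+}(p_1,\dots,p_m)$. A leaf in state $p$ becomes an internal node with $m$ leaf children, in states $p_1,\dots,p_m$. All of them carry its stack.
- *Join* $(p_1,\dots,p_m)\xrightarrow{-}p$. A node whose children are leaves in states $p_1,\dots,p_m$ loses them and becomes a leaf in state $p$.
- *Spawn* $p\to p'\parallel q$. A leaf in state $p$ moves to $p'$. A new single-leaf process is created, with state $q$ and the same stack.
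- *Receive* $(p,q)\xrightarrow{r}p'$. Two single-leaf processes $(p,a,u,\bar s)$ and $(q,b,v,\bar t)$ are replaced by
$$(p',\,a,\,\langle b,v,t_1,\dots,t_r\rangle,\,\langle a,u,s_1\rangle,\,s_2,\dots,s_n).$$

The first three forms are those of [13]. A closure is sent on channel $q$ by spawning a process in state $q$. The receiver obtains it as an annotation, and can call it with a collapse. A shared variable holding a closure is a channel with one message.

### 3.2 Generations

A *turn* is one of the following:

- a receive step;
- any other single step;
- a non-empty sequence of steps of one process, none of which is a receive or changes the global state.

A turn has one *input* process, or two in the case of a receive. Its *outputs* are the process it ends with and all processes it has spawned.

Every cell and every internal node carries a number, its *generation*. Copies inherit it. Cells and nodes created during a turn have the temporary generation $-1$. We say that a step opens every ancestor of the leaves it acts on, as well as any cell opened by its stack operation.

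**Definition 3.2 (Generation-Bounded Run).** A turn may be given *grade* $j\geq0$ if everything it opens has generation less than $j$. When it ends, each generation below $j$ in its outputs is raised to $j$. Receives have grade 0. A run is *$k$-bounded* if, starting with all generations 0, it can be cut into turns of grade at most $k$.

A turn of a single-leaf process that opens only its own cells has grade 0. Thus pushing, spawning, receiving and changing the global state cost nothing. A stored closure of generation 0 can be run any number of times by spawning copies of it, and each copy needs only grade 1.

Several known restrictions give bounded generation.

- A run of a GASTRS with $\iota$ global state changes consists of at most $2\iota+1$ turns. Giving the $i$th turn grade $i$ shows that it is $(2\iota+1)$-bounded.
- A context in which one thread changes the global state many times can be simulated by taking a lock, keeping the global state in the control state, and releasing the lock. A thread with a fresh stack is a spawned copy that pushes a marker and never looks below it. In this way the atomic tasks of [17] need only grade 0, and threads with $K$ contexts [2] need only grade $K$.
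- Suppose a first-order thread starts with a fresh stack and pops each symbol within $K$ of its own contexts. Cut each context where the stack is lowest, and give the second part grade 0. The generation of a cell is then at most the number of contexts it has survived, so grade $K+1$ suffices.

We do not claim to cover all higher-order scope-bounded runs [10] or all senescent runs [11].

### 3.3 Regular Sets

Once $k$ is fixed, stacks and trees with generations in $\{-1,\dots,k\}$ are terms over a finite signature. There is a sort for each order of stack and a sort for trees.

**Definition 3.3 (Classifier).** A *classifier* is a congruence of finite index on these terms with two further properties. A leaf is equivalent only to leaves. Equivalent leaves have the same control state and top character, and their corresponding component stacks are equivalent.

A classifier is given by the tables of its quotient algebra. Any congruence of finite index can be refined to a classifier by splitting the classes of leaves.

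A set of trees is *regular* if it is a union of classes of a classifier. The stack tree automata of [13] define regular sets: map each term to the sets of states from which its parts are accepted.

A set of configurations is *regular* if there are a classifier and a threshold $B$ such that membership depends only on the global state and on the number of processes in each class, counted up to $B$.

## 4 Backwards Reachability Analysis

Fix a system, a bound $k$, a global state $g_f$ and a regular set $T$ of trees that does not depend on generations. The *target* is the set of configurations with global state $g_f$ and at least one process in $T$.

**Theorem 4.1.** For all $n\geq1$ and $k\geq0$, the configurations having a $k$-bounded run to the target form an effectively regular set. One can compute a number $\Lambda$ such that each of them has such a run with at most $\Lambda$ turns.

For fixed $n\ge1$ and $k\ge1$, deciding whether a given configuration has such a run is $\mathbf F_{k+2}$-complete. When $k$ is part of the input it is $\mathbf F_\omega$-complete, whether $n$ is fixed or not. The lower bounds hold at order 1, without fork, join, receive or collapse.

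This section proves the first paragraph. The complexity bounds are proved in Appendices B and C.

#### Refining a Classifier

Let $X_j$ be the set of terms all of whose generations are at least $j$. The outputs of a turn of grade $j$ lie in $X_j$. The following lemma is proved in Appendix A.

**Lemma 4.1 (Refinement).** Given a classifier $\approx$, a grade $j\le k$ and a number $B\ge2$, one can compute a classifier $\approx'$ with the following properties.

1. It refines $\approx$, and agrees with $\approx$ on $X_j$.
2. Let $x\approx'x'$. Suppose $x$ has a turn of grade $j$ from $g$ to $g'$ that is not a receive. Let $M$ be a sub-multiset of its outputs with at most $B$ members in each $\approx$-class. Then $x'$ has a turn of grade $j$ from $g$ to $g'$ whose outputs include a multiset with the same class counts as $M$.

The possible $g$, $g'$ and class counts can be computed from the $\approx'$-class of $x$. The running time is bounded by a tower of exponentials of height $O(n)$ in $B$, $k$ and the sizes of the system and of $\approx$.

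#### Caps and Free Processes

Let $\approx_k$ be a classifier for $T$. A *cap sequence of level $j$* is a tuple $\beta=(B_k,\dots,B_{j+1})$ of numbers that are at least 2. The sequence of level $k$ is empty.

A cap sequence determines classifiers $\approx_k,\dots,\approx_j$, where $\approx_{i-1}$ is given by Lemma 4.1 for $\approx_i$, grade $i$ and $B_i$. A *$j$-class* is the set of processes of $X_j$ in one $\approx_j$-class. We write $N(\beta)$ for $k$ plus the sizes of the system and of $\approx_j$, and $\beta B$ for $\beta$ extended by $B$.

Let $U$ be any set of processes. A *$(\beta,U)$-run* is a sequence of turns of grade at most $k$, with three modifications.

- Processes may be discarded at any time.
- A copy of a member of $U$ may be added at any time.
- A turn of grade $i>j$ may keep at most $B_i$ of its outputs from each $\approx_i$-class.

The run *wins* if it ends in the target, and its *length* is its number of turns. Extra processes never disable a rule. So when $\beta$ and $U$ are empty, a winning run exists exactly when a $k$-bounded run to the target does.

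A process is *used* by a winning run if it is the input of a turn, or is the chosen witness in $T$ at the end. A run of length $\ell$ uses at most $2\ell+1$ processes. All the others can be discarded as soon as they appear.

#### The Algorithm

Define $L(\beta,d)$ by recursion on the level $j$ of $\beta$, and then on $d$. Let $\ell=L(\beta,d-1)$, or $\ell=0$ if $d=0$, and let $B=2\ell+2$. Put
$$L(\beta,d)=\begin{cases}|G|\,B^d+\ell & \text{if } j=0,\\ L(\beta B,\,N(\beta B)) & \text{if } j>0.\end{cases}$$

The algorithm has three steps.

1. Compute $\Lambda=L(\beta,N(\beta))$ for the empty sequence $\beta$.
2. Build $\approx_0$ for the cap sequence of level 0 in which every cap is $2\Lambda+2$.
3. Search all runs of length at most $\Lambda$, working with $\approx_0$-classes in place of processes.

#### Intuition of the Algorithm

No fixed classifier can tell how many processes a closure will spawn. If we agree to keep at most $B$ of each class, however, Lemma 4.1 makes a finite amount of information sufficient. The difficulty is to choose $B$.

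As in Rackoff's argument, a class with enough members might as well be free, and a system with one more free class has short winning runs by induction. This suggests a cap. But each cap refines the classifier and so creates new classes, which threatens to make the argument circular.

Part 1 of Lemma 4.1 prevents this. The cap for grade $j$ does not split any class of $X_j$, because a turn of grade $j$ cannot look inside such terms. We can therefore choose the caps one grade at a time, from $k$ downwards.

#### Correctness

Fix $\beta$ of level $j$. Define $x\sim x'$ inductively to hold in two cases:

- $x,x'\in X_j$ and $x\approx_jx'$; or
- $x$ and $x'$ are built by the same constructor, with the same generation, from $\sim$-related subterms.

Since $\approx_j$ is a congruence, $\sim$ is contained in $\approx_j$.

**Lemma 4.2 (Simulation).** Let $C$ and $C'$ have the same global state. Suppose each process of $C$ is $\sim$-related either to a member of $U$ or to a process of $C'$, with no process of $C'$ taken twice. Then every winning $(\beta,U)$-run from $C$ gives one from $C'$ of the same length.

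Moreover, each turn of grade $j$ in the new run keeps nothing from a $j$-class that meets $U$. From any other $j$-class it keeps no more than the original turn did.

*Proof.* We maintain the stated matching along the run. An added member of $U$ is matched with itself. When a process matched with a member of $U$ is about to be used, we add that member. Consider a turn of grade $i$.

*Case $i\le j$.* Related leaves always satisfy the second clause of $\sim$, because $\approx_j$ is a classifier. Every cell or node that the turn opens has generation below $j$. It is therefore outside $X_j$ and is also related by the second clause. Hence the matched inputs can make the same steps, including a receive, and each step preserves $\sim$. Raising generations to $i$ leaves subterms in $X_j$ unchanged, so the outputs are related.

If $i=j$, related outputs lie in the same $j$-class. When this class meets $U$, we discard the new output and match the original one with a member of $U$.

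*Case $i>j$.* The inputs are $\approx_j$-equivalent, and so $\approx_{i-1}$-equivalent. Lemma 4.1(2) gives a turn whose kept outputs can be matched with the original ones up to $\approx_i$. It respects the cap $B_i$. The outputs lie in $X_i$, where $\approx_i$ and $\approx_j$ agree by Lemma 4.1(1). As $X_i\subseteq X_j$, they are $\sim$-related.

Finally, $\sim$ is contained in $\approx_k$, so it preserves membership of $T$. ∎

**Lemma 4.3 (Short Runs).** Suppose at most $d$ of the $j$-classes miss $U$. Then every configuration with a winning $(\beta,U)$-run has one of length at most $L(\beta,d)$.

*Proof.* We use induction on $j$ and then on $d$, with $\ell$ and $B$ as in the definition of $L$. Call a configuration *large* if it has at least $B$ processes in some $j$-class that misses $U$.

*Claim.* A large configuration $C$ with a winning $(\beta,U)$-run has one of length at most $\ell$.

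Let $c$ be the class in question and pick $x\in c$. By induction on $d$, there is a winning $(\beta,U\cup\{x\})$-run from $C$ of length at most $\ell$. Say it uses $m$ added copies of $x$. Then it uses at most $2\ell+1-m$ processes of $C$, so at least $m$ members of $c$ in $C$ are unused.

The used processes of $C$, together with $m$ copies of $x$, form a configuration with a winning $(\beta,U)$-run of length at most $\ell$. Match the copies of $x$ with unused members of $c$ and apply Lemma 4.2. This proves the claim.

*Case $j=0$.* Take a shortest winning run, and look at the configurations before the first large one, or at all of them if none is large. Suppose two of them had the same global state and the same count in every class that misses $U$. By Lemma 4.2 the earlier would win as quickly as the later, which is impossible. So there are at most $|G|B^d$ of them. The claim bounds the rest of the run by $\ell$.

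*Case $j>0$.* Take a winning run. Suppose some turn of grade $j$ keeps at least $B$ outputs from a $j$-class that misses $U$, and consider the first such turn. The configuration after it is large, so we may replace the rest of the run by one of length at most $\ell$. Now discard the unused outputs of this turn and of all later turns. Each of them then keeps at most $2\ell+1<B$ outputs.

Whether or not there was such a turn, every turn of grade $j$ now keeps fewer than $B$ outputs from each class that misses $U$. Lemma 4.2, applied with $C'=C$, removes the outputs in the remaining classes. The result is a winning $(\beta B,U)$-run.

By induction on $j$, there is a winning $(\beta B,U)$-run of length at most $L(\beta B,N(\beta B))$. It is also a $(\beta,U)$-run. ∎

*Proof of the first paragraph of Theorem 4.1.* Lemma 4.3, with $\beta$ and $U$ empty, shows that $\Lambda$ turns suffice. Such a run uses at most $2\Lambda+1$ processes. After the others are discarded it respects the caps of step 2.

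At level 0 the relation $\sim$ on the processes of a configuration is just $\approx_0$. By Lemma 4.2, whether a configuration wins therefore depends only on its global state and its $\approx_0$-class counts up to $2\Lambda+2$.

It remains to compute the turns on classes. For a grade $i\ge1$, Lemma 4.1 lists them with outputs classified by $\approx_i$, which agrees with $\approx_0$ on $X_i$. For grade 0 we apply Lemma 4.1 once more, to $\approx_0$. Receives are read from the tables of $\approx_0$. Step 3 is then a finite search. ∎

## 5 Cancellation

Event libraries usually allow all pending callbacks of one kind to be removed at once. We model this by a rule $(g,\mathrm{cancel}(q),g')$, which deletes every single-leaf process in control state $q$. It counts as a turn of grade 0. Extra processes still never disable a rule.

**Theorem 5.1.** With cancellation, it is undecidable whether a global state is reachable by a 2-bounded run of an order-6 system. This holds without fork, join or receive.

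We keep the state of a controller in the global state. The controller gives orders to other processes through the global state and waits until they report back. One process, with stack $\bot$, spawns new processes on its behalf.

A *counter* is a control state, and its value is the number of processes in that state. Counters can be incremented, decremented and reset, but not tested for zero. A *numeral* $K\ge1$ is a process whose top order-1 stack is $I^K\bot$. It is built by pushes alone, so all its generations are 0.

The main task is to check that a counter is at least as large as a numeral. Popping the numeral once for each decrement would need unboundedly many generations. Instead, we repeatedly replace the numeral by a new and smaller one, in such a way that a shortfall in the counter is never repaired.

### 5.1 Filtering a List

To *leave $c$ at order $r$*, a process rewrites its top character to $c$, applies $\mathrm{push}_r$, and rewrites the character back. This puts on $s_r$ a cell labelled $c$ that carries the current annotation.

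Suppose a numeral $K$ has left $M\ge1$ cells at order 2, the deepest of which has a special label. We define the following for this process.

**Scan.** Apply $\mathrm{push}_3$. Apply $\mathrm{pop}_2$ repeatedly, performing a given action after each pop, and stop after the action for the special cell. Then apply $\mathrm{pop}_3$. Our actions change only $s_4$ and $s_6$. So a scan performs exactly $M$ actions and restores everything else.

**Values.** Order-6 stacks encode words over $\{0,1\}$. To read the *value* of such a stack, open its top cell and proceed according to the label.

- On $0$ or $1$, output the letter and apply $\mathrm{pop}_6$.
- On $\downarrow$, apply $\mathrm{collapse}_6$.
- On $\#$, stop.

**Entries.** To *record* a flag $f\in\{\text{fresh},\text{used}\}$, apply $\mathrm{push}_1^6$, leave $f$ at order 4, and apply $\mathrm{pop}_1$. This puts on $s_4$ a cell, called an *entry*, that is annotated with the current $s_6$. The value of an entry is that of its annotation. Entries are grouped into *lists*, and a new list is started by leaving a separator at order 4.

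**Copying.** Apply $\mathrm{push}_5$. Use $\mathrm{pop}_4$ to pass the list under construction and stop at any entry of the previous list. Remember its flag $f$ in the control state and leave $\downarrow$ at order 6. Then apply $\mathrm{pop}_5$ and record $f$.

The pop restores $s_1,\dots,s_5$ but keeps $s_6$. The top cell of $s_6$ is now labelled $\downarrow$ and carries the annotation of the chosen entry. Hence the new entry has the same value as the chosen one.

**The filter.** The process runs the following program without changing the global state.

1. Start a list. Any number of times, do the following: leave $\#$ at order 6, make a scan in which each action leaves $0$ or $1$ at order 6, and record "fresh".
2. Apply $\mathrm{pop}_1$. While the top character is $I$, start a list, make a scan in which each action is a copy, and apply $\mathrm{pop}_1$. The last copy of each scan must choose a fresh entry, and records "used" for it.

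The values in the first list are arbitrary words of length $M$. Each of the next $K-1$ lists has exactly $M$ entries.

**Lemma 5.1.** Let $K\ge2$. If $K-1\le M$, the last list can contain any $M$ given words of length $M$. If $K-1>M$, it has fewer than $M$ distinct values.

*Proof.* For the first part, start with the given words. In each scan, copy every entry once, ending with a fresh one.

For the second part, suppose the last list has $M$ distinct values. Then so does each list made in step 2, and each scan copies $M$ different entries of the previous list. The list made by the first scan has one used entry. Each later scan copies the previous list bijectively and turns one more fresh entry into a used one. So the last list has $K-1$ used entries, and $K-1\le M$. ∎

### 5.2 Comparing a Counter with a Numeral

A *round* starts with a numeral $K$ and a counter $z$. The auxiliary counters $c_0,c_1,d_0,d_1$ are zero.

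1. Decrement $z$. Then repeat the following some number $M\ge1$ of times: decrement $z$, increment $c_0$, push $I$ on a new numeral, and let the old numeral leave a cell at order 2. The first of these cells gets the special label. Afterwards, reset $z$.
2. The old numeral runs the filter.
3. Repeat the following any number of times.
   - Move one unit from $c_0$ to $c_1$.
   - The old numeral spawns a copy. The copy selects an entry of the last list, reads its value, and spawns one process into $d_b$ for each letter $b$.
   - For $b=0,1$, replace $c_b$ by some number at most $\min(c_b,d_b)$, and reset $d_b$.
4. Move some units from $c_1$ to $z$. Reset $c_0$ and $c_1$, and retire the old numeral.

To take the minimum in step 3, repeatedly decrement both counters while incrementing a scratch counter. Then reset $c_b$, move units back from the scratch counter, and reset the scratch counter.

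The round ends with the numeral $M$. The filter is one turn of grade 1. Each reading in step 3 is one turn of grade 2. All other steps can be taken as turns of grade 0.

**Lemma 5.2.** If $z\ge K\ge2$, a round can end with numeral $K-1$ and $z=K-1$. If $z<K$, every round ends with $z$ less than the new numeral.

*Proof.* For the first part, choose $M=K-1$. By Lemma 5.1 the last list can contain, for each $1\le i\le M$, a word with exactly $i$ ones. Reading them in this order takes $(c_0,c_1)$ from $(M,0)$ to $(0,M)$ without loss.

For the second part, step 1 gives $M\le z-1\leq K-2$. The sum $c_0+c_1$ starts at $M$ and never increases. If the round ended with $z\geq M$, nothing could have been lost. After the $i$th iteration of step 3 we would then have $(c_0,c_1)=(M-i,i)$, for every $1\le i\le M$.

The word read in that iteration has length $M$, so it would have exactly $i$ ones. The last list would thus have $M$ distinct values. This contradicts Lemma 5.1. ∎

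The *comparison* performs any number of rounds. It then succeeds if the numeral is 1 and $z$ can be decremented. By Lemma 5.2, it can succeed if and only if $z\ge K$ initially, and in that case it can do so by a 2-bounded run.

*Proof of Theorem 5.1.* Given a Minsky machine, the system first chooses some $K\geq1$, building the numeral $K$ while setting $z=K$. It then simulates the machine.

An increment moves a unit from $z$ to the machine's counter, and a decrement moves one back. The zero branch of a test resets the counter. When the machine halts, units are moved back to $z$ and the comparison is run.

The total of $z$ and the machine's counters never increases, and it decreases whenever a zero branch is taken wrongly. So the comparison can succeed only after a faithful halting computation. Conversely, a halting computation can be simulated faithfully when $K$ is large enough. ∎

**Corollary 5.1.** Remove the cancel rules from a system built above. Its single-leaf processes admit no well-quasi-order $\preceq$ with both of the following properties.

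- Comparable processes have the same control state.
- If $x\preceq x'$, every turn of $x$ of grade at most 2 is matched by such a turn of $x'$, between the same global states, whose outputs dominate those of $x$ injectively.

*Proof.* By the first property, the multiset extension of $\preceq$ would be a simulation for the cancel rules too. There would be numerals $K<K'$ with $K\preceq K'$. The comparison succeeds from numeral $K$ and $z=K$, so it would succeed from numeral $K'$ and $z=K$. This contradicts Lemma 5.2. ∎

## 6 Conclusions and Future Work

Bounding generations makes reachability decidable for higher-order threads that fork, join, spawn and exchange closures, with no bound on their number or on their use of shared memory. Each generation adds one level to the complexity. For programs whose runs exceed every generation bound, the analysis is an under-approximation.

Two questions remain open. We do not know the least order at which cancellation causes undecidability, or whether it can do so without annotations. We also do not know whether Theorem 4.1 survives if the cells newly created in a turn are given generation 0.

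## A Particulars of Classifiers

We prove Lemma 4.1. Fix $\approx$, $j$ and $B$.

The *colour* of a term is a pair: its $\approx$-class, and the $\approx$-class of the term obtained by raising all generations below $j$ to $j$. Having the same colour is a classifier. It refines $\approx$ and agrees with it on $X_j$.

### A.1 Outcomes

Ignore the global state. Consider sequences of steps of one process, other than receives, that open only cells and nodes of generation below $j$.

The *outcome* of such a sequence is a pair $(c,v)$. Here $c$ is the colour of the final tree. The vector $v$ counts the uses of each rule and the spawned processes of each colour. Counts and their sums are truncated at $B$. Let $O$ be the finite set of such pairs, and let $\mathrm{Out}(t)\subseteq O$ be the set of outcomes from $t$.

Since $B\geq2$, the rule counts tell us whether the sequence is a turn from $g$ to $g'$. The colours give the $\approx$-classes of its outputs. So trees with the same set of outcomes satisfy part 2 of the lemma, and the possible turns can be read from that set.

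**Internal nodes.** Let $t=(a,u,\bar s;t_1,\dots,t_m)$. If its generation is at least $j$, its only outcome is that of the empty sequence.

Otherwise, steps in different children commute. So $\mathrm{Out}(t)$ is obtained as follows, for each choice of $(c_i,v_i)\in\mathrm{Out}(t_i)$.

- It contains the colour of the node over $c_1,\dots,c_m$, paired with $\sum v_i$.
- Suppose the $c_i$ are colours of leaves whose states match a join rule $\rho$ leading to $p$. Then it contains $(c,\ \sum v_i+\rho+v)$ for every $(c,v)\in\mathrm{Out}(p,a,u,\bar s)$.

**Leaves.** For a leaf $x$, the set $\mathrm{Out}(x)$ contains the outcome of the empty sequence. For each applicable rule $\rho$, it also contains the outcomes of the resulting tree, with $\rho$ added to the vector. For a spawn, the colour of the new process is added too. For a fork, the outcomes of the resulting tree are expressed through those of leaves by the formula above.

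This is a monotone system of equations for $\mathrm{Out}$ on leaves. By induction on the number of steps, $\mathrm{Out}$ is its least solution.

### A.2 A Finite Model

For $r=n,\dots,1$, let $D_r$ be the set of pairs $(c,f)$, where $c$ is a colour of order-$r$ stacks and
$$f:P\times D_{r+1}\times\dots\times D_n\to2^O$$
is monotone. Pairs are comparable only if their colours agree, and are then ordered by pointwise inclusion.

Let $\Phi$ range over monotone maps that take $(p,a,d,d_1,\dots,d_n)$ to a subset of $O$, where $d\in\bigcup_rD_r$ and $d_i\in D_i$. Each such $\Phi$ interprets the stack constructors.

- An empty stack, or a cell of generation at least $j$, is interpreted by its colour and the constant function $\emptyset$.
- Any other cell, with character $a$ and components interpreted by $d,d_1,\dots,d_r$, is interpreted by its colour and the function
$$(p,d_{r+1},\dots,d_n)\mapsto\Phi(p,a,d,d_1,\dots,d_n).$$

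Now read the equations for leaves as equations for $\Phi$. New cells are interpreted as just described. A pop or collapse into state $p'$ that opens $(c,f)\in D_r$ is evaluated as $f(p',d_{r+1},\dots,d_n)$. The right-hand sides are monotone in $\Phi$ and in the arguments.

From now on, let $\Phi$ be the least solution, and let $[\![s]\!]$ be the resulting interpretation of a stack $s$.

**Lemma A.1.** $\mathrm{Out}(p,a,u,\bar s)=\Phi(p,a,[\![u]\!],[\![s_1]\!],\dots,[\![s_n]\!])$.

*Proof.* As a function of the leaf, the right-hand side solves the equations for $\mathrm{Out}$. It therefore contains their least solution.

For the converse, we define a relation $(c,f)\lhd s$ on order-$r$ stacks, by downward induction on $r$. It holds if $s$ has colour $c$ and the following is true for all $p$ and all $d_i\lhd s_i$ with $i>r$. The set $f(p,d_{r+1},\dots,d_n)$ is contained in the outcomes of the leaf in state $p$ obtained by opening $s$ over $s_{r+1},\dots,s_n$. We take this set of outcomes to be empty if $s$ may not be opened.

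Call a map $\Phi'$ *sound* if $\Phi'(p,a,d,\bar d)\subseteq\mathrm{Out}(p,a,u,\bar s)$ whenever the arguments are related by $\lhd$. If $\Phi'$ is sound, its interpretation of each constructor preserves $\lhd$, directly from the definitions. Each right-hand side evaluated with $\Phi'$ is then contained in the corresponding right-hand side for $\mathrm{Out}$.

So one iteration of the equations preserves soundness. The empty map is sound, and hence so is $\Phi$. Structural induction now gives $[\![s]\!]\lhd s$ for every $s$, and the inclusion follows. ∎

### A.3 The Refined Classifier

Define $\approx'$ as follows.

- Two stacks are equivalent if they have the same interpretation.
- Two leaves are equivalent if they have the same state and top character, and equivalent components.
- Two internal nodes are equivalent if they have the same colour and the same outcomes.

By Lemma A.1 and the formula for internal nodes, this is a classifier with computable tables. Equivalent trees have the same outcomes, which proves part 2 of Lemma 4.1.

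The relation refines $\approx$ because it determines colours. For a stack in $X_j$, the function component is constantly $\emptyset$. An internal node in $X_j$ has only the outcome of the empty sequence. So on $X_j$ the relation records only colours, which proves part 1.

The set $O$ has exponential size, and each order adds one exponential to the size of the domains. The least solution is found by iteration in a finite lattice. This gives the stated time bound. ∎

## B Upper Bounds on the Reachability Problem

Let $E$ be an increasing bound on the time and output size in Lemma 4.1, so that $N(\beta B)\le E(N(\beta)+B)$. Let $f_j(x)$ be an increasing bound on both $L(\beta,d)$ and the time needed to compute it, over all $\beta$ of level $j$ with $N(\beta)\le x$ and all $d\le x$.

The recurrence at level 0 shows that $f_0$ can be taken elementary. For $j\geq1$, each increment of $d$ costs one refinement and one call at level $j-1$. We can therefore take
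$$f_j(x)=h_j^{\,x+1}(x),\qquad h_j(y)=y+E(3y+2)+f_{j-1}(E(3y+2)).$$

**Fixed $n$ and $k\geq1$.** Here $E$ is elementary. By induction on $j$, the function $h_j$ is bounded by $F_{j+1}^{\,c}$ for some constant $c$. Hence
$$f_j(x)\le F_{j+1}^{\,c(x+1)}(x)\le F_{j+2}(c(x+1)).$$

Steps 2 and 3 of the algorithm take time elementary in $\Lambda$ and the input size. That time is bounded by a fixed iterate of $F_{k+1}$, and
$$F_{k+1}^{\,c'}(F_{k+2}(y))\le F_{k+2}(y+c').$$
So the problem is in $\mathbf F_{k+2}$.

**Variable $n$ and $k$.** We may assume $x\geq n,k$. Then $E$ and $f_0$ are bounded by $F_c$ for an absolute constant $c$.

If $E$ and $f_{j-1}$ are bounded by $F_m$, then $h_j$ is bounded by a fixed iterate of $F_m$. It follows that $f_j\le F_{m+2}$ on all arguments above an absolute constant. Steps 2 and 3 add $O(k)$ applications of $E$. The total time is $F_{O(k)}(x)$, so the problem is in $\mathbf F_\omega$. ∎

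## C Lower Bounds on the Reachability Problem

### C.1 Word Machines

A *word machine* has a finite control graph and finitely many *places*. Each place has a rank in $\mathbb N$ and holds a multiset of words, initially empty. The alphabet includes the names of the places.

Edges may carry the following instructions. An instruction that needs a word chooses one nondeterministically, and blocks if there is none.

- $\mathrm{new}(x)$ puts the empty word in $x$.
- $\mathrm{move}(x,Y)$ takes a word from $x$ and puts a copy in each place of $Y$. These places must have the same rank as $x$.
- $\mathrm{push}(x,z)$ prefixes the letter $z$ to a word in $x$.
- $\mathrm{open}(x,Z,S)$ takes a word from $x$ and reads it up to its end or its first letter in $S$. For each letter $z\in Z$ that it reads, it puts the suffix following that occurrence in place $z$. The rank of $x$ must be positive and greater than that of every place in $Z$.

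**Lemma C.1.** Control state reachability for word machines with ranks at most $k$ reduces in polynomial time to $k$-bounded reachability at order 1. Only spawn, rewrite, push and pop are needed.

*Proof.* A word $w$ in place $x$ is represented by a process in state $x$ with stack $w\bot$. The global state holds the control state of the machine. Intermediate global states ensure that only one instruction is in progress at a time. One further process, with stack $\bot$, spawns the empty words.

The first three instructions use only spawns, pushes and rewrites, all of grade 0. For $\mathrm{open}$, the chosen process changes the global state and enters a reading state. It then pops its letters, spawning a copy in state $z$ just after popping each $z\in Z$. Finally it updates the global state and halts. This simulation is exact.

Let the reading phase be a single turn. We show that all generations in a word of rank $\rho$ are at most $k-\rho$. Only $\mathrm{open}$ raises generations. On a word of rank $\rho\ge1$, it can be given grade $k-\rho+1\le k$. The words it produces have rank at most $\rho-1$, so the invariant is preserved. ∎

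### C.2 Clocks

A *module* is a word machine whose edges may also input or output a bit. Let $W_N$ be the set of prefixes of $(0^{N-1}1)^\omega$. A module *computes* $f$ if, for every $N\geq1$, its runs with input in $W_N$ produce exactly the outputs in $W_{f(N)}$.

We connect modules in series by taking the product of their controls, with disjoint places, and synchronising outputs with inputs. The result computes the composition of their functions.

The module $\mathcal K_0$ has no places. It outputs $00$ on input $0$ and $01$ on input $1$, so it computes $N\mapsto2N$.

With input in $W_N$, a module can count to $N$ by reading one *period*, that is, the input up to and including the next $1$. It can use this to maintain a number $0\le i\le N$, as $i$ words in a place $v$ and $N-i$ words in a place $\bar v$. Both places have rank 0. One period fills $\bar v$ initially. Moving a word between them increments or decrements $i$.

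The routine $\mathrm{sweep}(\alpha,\bar\alpha)$ reads one period. For each bit it does one of two things:

- it moves a word from $v$ to a scratch place and executes $\alpha$; or
- it moves a word from $\bar v$ to a second scratch place and executes $\bar\alpha$.

It then uses a second period to move all the words back. There are exactly $N$ words, so a completed sweep executes $\alpha$ exactly $i$ times and $\bar\alpha$ exactly $N-i$ times. A blocking $\alpha$ tests $i=0$, and a blocking $\bar\alpha$ tests $i=N$.

**Lemma C.2.** From a module $\mathcal K$ with ranks at most $k$ that computes $f$, one can build in polynomial time a module with ranks at most $k+1$ that computes $N\mapsto f^{N+1}(1)$.

*Proof.* The new module simulates copies $0,\dots,N$ of $\mathcal K$ in series, where copy 0 receives only ones. We treat each control state of $\mathcal K$ as a further place of rank 0, so that the state of a copy is represented by one word. All copies share the same places, and every old rank is increased by one. A number $i$, maintained as above, points to the current copy.

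*Encoding.* Let $e,\bar e,\#$ be new letters, where $e$ and $\bar e$ are also places of rank 0. An *$i$-block* consists of $i$ letters $e$ and $N-i$ letters $\bar e$, in any order, followed by $\#$. A word $z_1\cdots z_m$ of copy $i$ is represented by
$$b_0\,z_1\,b_1\cdots z_m\,b_m ,$$
where every $b_t$ is an $i$-block. The suffix after $z_t$ then represents $z_{t+1}\cdots z_m$ in the same copy.

*Selecting a word.* Each place $x$ has two scratch places $\hat x$ and $\check x$ of the same rank. To select a word of the current copy from $x$, execute $\mathrm{move}(x,\{\hat x,\check x\})$ and $\mathrm{open}(\check x,\{e,\bar e\},\{\#\})$. Then execute
$$\mathrm{sweep}(\mathrm{move}(e,\emptyset),\ \mathrm{move}(\bar e,\emptyset)).$$

The places $e$ and $\bar e$ were empty and have received $N$ words in total. So the sweep can finish exactly when the first block was an $i$-block. It leaves both places empty again, and the selected word is in $\hat x$.

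*Instructions.* To prefix an $i$-block to the word in $\hat x$, push $\#$ and execute $\mathrm{sweep}(\mathrm{push}(\hat x,e),\mathrm{push}(\hat x,\bar e))$. The instructions of the current copy are simulated as follows.

- For $\mathrm{new}(x)$, create a word in $\hat x$, prefix an $i$-block, and move it to $x$.
- For $\mathrm{push}(x,z)$, select a word, push $z$, prefix an $i$-block, and move it back to $x$.
- For $\mathrm{move}$ and $\mathrm{open}$, select a word and apply the same instruction to $\hat x$. The new letters belong to neither $Z$ nor $S$.

To take an edge from $q$ to $q'$, the copy moves its word from place $q$ to place $q'$ and then performs the instruction on the edge.

*The main loop.* The module first creates one word in the initial state for each $i=0,\dots,N$, ending with the test $i=N$. It then repeatedly chooses one of the following.

- Move the pointer.
- Let the current copy take an edge without input or output.
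- Let copy $i$ take an output edge, increment the pointer, and let copy $i+1$ take an input edge for the same bit.
- Test $i=0$ and let copy 0 take an edge that inputs $1$.
- Test $i=N$, let copy $N$ take an output edge, and output that bit.

Completed iterations correspond exactly to steps of the series composition, apart from pointer moves. An unfinished iteration outputs nothing. The outputs therefore form $W_{f^{N+1}(1)}$. ∎

### C.3 The Reduction

Applying Lemma C.2 $k$ times to $\mathcal K_0$ gives a module $\mathcal K_k$ with ranks at most $k$. By induction, it computes an increasing function that is at least $A_{k+1}$.

Connect $d$ copies of $\mathcal K_k$ in series and give the first one only ones. The output has a period $N$ with
$$N\ \geq\ A_{k+1}^{\,d}(1)=A_{k+2}(d).$$

Let $\mathcal M$ be a Minsky machine whose counters stay below $F_{k+2}(|\mathcal M|)$, and take $d=6|\mathcal M|+5$. Then $N\geq F_{k+2}(|\mathcal M|)$. A last module simulates $\mathcal M$ exactly, keeping each counter in a pair of places and testing for zero by a sweep.

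The resulting word machine has ranks at most $k$. It can reach a designated state if and only if $\mathcal M$ halts. For fixed $k$ its size is exponential in $|\mathcal M|$, so the reduction is elementary. Lemma C.1 now gives $\mathbf F_{k+2}$-hardness for every $k\ge1$.

For a machine whose counters stay below $F_\omega(|\mathcal M|)$, take $k=|\mathcal M|$. The reduction is then primitive recursive, which gives $\mathbf F_\omega$-hardness. This completes the proof of Theorem 4.1. ∎
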